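\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ett}{\mathbf{1}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\conv}{conv}

\title{Linear convergence and finite termination of the cutting plane\\
algorithm for low dimensional k-means clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cutting plane algorithm of Ryner, Kronqvist and Karlsson computes a k-means clustering
together with a lower bound on the optimal cost. The gap between the two is known to tend to
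zero. We show that it does so linearly. For $n$ points and fixed dimension $d$ and number of
clusters $k$, the number of iterations per digit of accuracy is $O((n\sqrt{\log n})^{dk})$.
We also prove a rate that is independent of $n$, and whose exponent no cutting plane method
can improve if side constraints on the assignment are allowed. We then characterize the data
sets on which the algorithm terminates exactly from every initial polytope. They include all
data for $k\le3$, almost all data for $k\le d+2$, and no data of positive optimal cost for
larger $k$. Finally, with a new initial polytope and a constant number of extra cuts per
iteration, the algorithm reaches relative gap $\epsilon$ in $O(\epsilon^{-dk/2}\log^{k-1}n)$
iterations and gap zero in $O(n^{dk}\log^{dk/2+1}n)$ iterations, for arbitrary real data.
\end{abstract}

\section{Introduction}

\subsection{Background}

Given points $x_1,\dots,x_n\in\mR^d$ and an integer $k\ge2$, the k-means problem is
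\begin{equation}\label{eq:kmeans}
F^*=\min_{y_1,\dots,y_k\in\mR^d}\ \sum_{i=1}^n\min_j\|x_i-y_j\|^2 .
\end{equation}
Local methods such as Lloyd's \cite{lloyd} do not tell the user how far their output is from
optimal. Ryner, Kronqvist and Karlsson \cite{rkk} proposed a cutting plane algorithm that does.
Their main theorem \cite[Theorem 3.1]{rkk} says that its upper and lower bounds have a common
limit. The proof is by compactness. It states no rate, and it does not say whether the two
bounds ever meet.

\subsection{Contributions}

Throughout, the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $k$
and $d$. We put
\[
D=\min\{dk,\ (d+1)(k-1)-1\},\qquad K=\big(n\sqrt{\log n}\,\big)^{dk},
\]
and let $R$ be the radius of the region in which centroids are sought (see
Section~\ref{sec:scheme}). Our results are the following.
\begin{itemize}
\item After $N$ iterations of the algorithm of \cite{rkk}, the gap is
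$O(nR^2e^{-\Omega(N/K)})$ and also $O(nR^2N^{-2/D})$ (Theorem~\ref{thm:rate}). For integer
data, optimality is therefore certified after polynomially many iterations.
\item The algorithm closes the gap in finitely many iterations, from every initial polytope, if
and only if the centroids $y_j$ of each optimal clustering give linearly independent vectors
$(1,y_j,\|y_j\|^2)$. Otherwise the gap can be an infinite geometric sequence
(Theorem~\ref{thm:finite}).
\item An accelerated version always terminates, within $O(K\log n)$ iterations, and reaches
relative gap $\epsilon$ within $O(\epsilon^{-dk/2}\log^{k-1}n)$ iterations. Neither bound
depends on the spread or the bit length of the data (Theorem~\ref{thm:acc}).
\item The rate $N^{-2/D}$ also holds under arbitrary side constraints on the assignment. In that
generality it is optimal among all cutting plane methods, for all $k$ and $d$. Without side
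constraints, the algorithm can still need $\Omega(n^{d(k-2)/2})$ iterations when $k\ge d+4$
(Section~\ref{sec:examples}).
\end{itemize}

\subsection{Related work}

The closest result is the convergence theorem of \cite{rkk}. Adding a volume count to its proof
gives $O((nR^2/\epsilon)^{(d+1)(k-1)})$ iterations for gap $\epsilon$. Our exponent $D/2$ is less
than half of this one, and our second bound is logarithmic in $1/\epsilon$. The method goes back
to an algorithm for the Gromov--Wasserstein problem \cite{gw}. Linear convergence followed by
exact termination was observed in experiments there, but not proved. For a related polyhedral
method in DC programming, Pirani and Ulus \cite{pu} prove an error bound that decays as a power of
$N$. The exponent $((d+1)(k-1)-1)/2$ is the one in Dudley's theorem \cite{dudley} on approximating
a convex body of dimension $(d+1)(k-1)$ by polytopes.

By enumerating Voronoi partitions, Inaba, Katoh and Imai \cite{iki} solve \eqref{eq:kmeans} in
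$O(n^{dk+1})$ operations. Bai, Fomin and Xu \cite{bfx} recently obtained an exponent sublinear in
$k$ for $d=2$, and gave evidence that an exponent of order $dk$ is needed for $d\ge3$. For fixed
$k$ and $d$ there are approximation schemes with near linear running time \cite{matousek,hm}. Our
bounds count iterations of the cutting plane method in exact arithmetic. We do not claim a
smaller total running time than these algorithms.

Several of our tools are borrowed. Counting iterates by packing layers of nearly optimal points
is standard for the Piyavskii--Shubert method \cite{bcdg}, and the cuts resemble the quadratic
minorants of Breiman and Cutler \cite{bc}. Telgarsky and Vattani \cite{tv} showed that a
clustering which no single reassignment improves keeps its points away from the Voronoi
boundaries. Ostrovsky et al.\ \cite{orss} separate centroids by comparing with $k-1$ clusters.
Lemma~\ref{lem:margin} combines these two ideas. The grouping of the data into rings in
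Section~\ref{sec:acc} comes from coreset constructions \cite{hm,chen}, and the midpoint argument
in Section~\ref{sec:examples} is of the hiding set type \cite{kw}.

\subsection{Introduction to the analysis and structure of the paper}

Section~\ref{sec:form} describes the cuts in terms of centroids. Each cut keeps later centroids
away from the current ones, and the worse the current ones are, the larger is the distance. In
Section~\ref{sec:conv} we show that the nearly optimal centroids can be covered by $O(K)$ sets of
the matching size, at every accuracy. This gives linear convergence. Termination depends on
whether the relaxation can combine optimal centroids with wrong cluster sizes.
Section~\ref{sec:acc} adds cuts that remove this obstruction, and Section~\ref{sec:examples}
contains the lower bounds.

\section{Problem formulation and algorithm}\label{sec:form}

\subsection{The low dimensional concave problem}

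We recall the formulation of \cite{rkk}. Assume that the data contain more than $k$ distinct
points, so that $F^*>0$; otherwise \eqref{eq:kmeans} is trivial. Let
$\cX\in\mR^{(d+1)\times n}$ have columns $(x_i,1)$, and let
\[
\cA=\{\Gamma\in\{0,1\}^{n\times k}:\Gamma\ett=\ett,\ \Gamma^T\ett\ge\ett\},\qquad
\cF=\conv(\cX\cA).
\]
The convex hull of $\cA$ is obtained by allowing entries in $[0,1]$. Write the columns of
$Z\in\mR^{(d+1)\times k}$ as $(\hat z_j,n_j)$. We call the $n_j$ the \emph{weights} of $Z$. When
they are positive, the \emph{centroids} $\mu_j(Z)=\hat z_j/n_j$ form a matrix
$\mu(Z)\in\mR^{d\times k}$. With $c_0=\sum_i\|x_i\|^2$ and $Y=(y_1,\dots,y_k)$, define
\[
F(Z)=c_0-\sum_j\frac{\|\hat z_j\|^2}{n_j},\qquad
\ell(Y,Z)=c_0+\sum_j\big(n_j\|y_j\|^2-2\langle y_j,\hat z_j\rangle\big).
\]
Matrix norms without subscript are Frobenius norms, and $\|V\|_Z^2=\sum_jn_j\|v_j\|^2$.
Completing the square gives
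\begin{equation}\label{eq:square}
\ell(Y,Z)=F(Z)+\|Y-\mu(Z)\|_Z^2 .
\end{equation}
Hence $F$ is concave, and the affine function $\ell(\mu(Z),\cdot)$ is its linearization at $Z$.
For $\Gamma\in\conv\cA$ we have $\ell(Y,\cX\Gamma)=\sum_{i,j}\Gamma_{ij}\|x_i-y_j\|^2$. So
$F(\cX\Gamma)$ is the cost of the clustering $\Gamma\in\cA$, and $F^*=\min_\cF F$.

Put $\Lambda(y)=(1,y,\|y\|^2)\in\mR^{d+2}$. If $Z$ satisfies the marginal constraint
$Z\ett=\cX\ett$, then
\begin{equation}\label{eq:lift}
\sum_jn_j\Lambda(\mu_j(Z))=\Big(n,\ \sum_ix_i,\ c_0-F(Z)\Big).
\end{equation}

\subsection{Relaxation and iterative scheme}\label{sec:scheme}

Every $Y\in\mR^{d\times k}$ defines a linear program and a half space containing $\cF$:
\begin{equation}\label{eq:lp}
\varphi(Y)=\min_{\Gamma\in\cA}\ell(Y,\cX\Gamma),\qquad H(Y)=\{Z:\ell(Y,Z)\ge\varphi(Y)\}.
\end{equation}
The gradient cut of \cite{rkk} at $Z$ is $H(\mu(Z))$. Call a polytope \emph{admissible} if it
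contains $\cF$ and all its points have positive weights and satisfy $Z\ett=\cX\ett$. On such a
polytope $\|V\|_Z^2\le n\|V\|^2$.

\begin{algorithm}[ht]
\caption{The cutting plane algorithm of \cite{rkk}}\label{alg}
\begin{algorithmic}
\State \textbf{Input} data, an admissible polytope $P_1$, a tolerance $\epsilon\ge0$
\For{$N=1,2,\dots$}
\State $Z_N\gets$ a minimizer of $F$ on $P_N$;\quad $Y_N\gets\mu(Z_N)$;\quad $L_N\gets F(Z_N)$
\hfill(Lower bound)
\State $\Gamma_N\gets$ a minimizer in \eqref{eq:lp} for $Y_N$;\quad
$\hat Z_N\gets\cX\Gamma_N$;\quad $U_N\gets\min_{t\le N}F(\hat Z_t)$ \hfill(Upper bound)
\State $\epsilon_N\gets U_N-L_N$;\quad \textbf{stop} if $\epsilon_N\le\epsilon$ \hfill(Gap)
\State $P_{N+1}\gets P_N\cap H(Y_N)$ \hfill(Cut)
\EndFor
\end{algorithmic}
\end{algorithm}

Ties are broken arbitrarily. We have $L_N\le F^*\le U_N$, and both bounds are monotone. With
$\bar x$ the mean of the data, let
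\[
R=\max\{\|\mu_j(Z)-\bar x\|:Z\in P_1,\ 1\le j\le k\}.
\]
The initial simplex of \cite{rkk}, together with the marginal constraint of
\cite[Section 4.1]{rkk}, is admissible and has $R=O(n\max_i\|x_i\|)$. If the centroid constraints
of \cite[Section 4.4]{rkk} are included, $R$ is at most the diameter of the bounding box of the
data.

\section{Convergence}\label{sec:conv}

Our first theorem bounds the number of iterations.

\begin{theorem}\label{thm:rate}
For every admissible $P_1$ and every $\epsilon>0$, the number of iterations of
Algorithm~\ref{alg} with $\epsilon_N>\epsilon$ is bounded by each of
\[
\text{\rm(a)}\quad O\Big(\big(1+nR^2/\epsilon\big)^{D/2}\Big),\qquad\qquad
\text{\rm(b)}\quad O\Big(K\log\big(2+nR^2/\epsilon\big)\Big).
\]
Both bounds remain true if further cuts valid for $\cF$ are added during the run.
\end{theorem}

For integer data, the cost of a clustering is a fraction with denominator at most $n^k$, so
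distinct costs differ by at least $n^{-2k}$. By (b), the algorithm finds an optimal clustering and
proves its optimality within $O(K\log(2+nR))$ iterations. The second theorem decides whether the
gap itself becomes zero.

\begin{theorem}\label{thm:finite}
Run Algorithm~\ref{alg} with tolerance $0$.
\begin{itemize}
\item[\rm(a)] Suppose that for every optimal clustering, with centroids $y_j^*$, the vectors
$\Lambda(y^*_1),\dots,\Lambda(y^*_k)$ are linearly independent. Then the algorithm stops, for
every admissible $P_1$.
\item[\rm(b)] Otherwise there are an admissible $P_1$ and $q\in(0,1)$ such that
$\epsilon_N=q^{2(N-1)}\epsilon_1>0$ for all $N$.
\end{itemize}
Case {\rm(a)} holds for all data if $k\le3$, and for Lebesgue almost all data if $k\le d+2$. Case
{\rm(b)} holds for all data if $k\ge d+3$.
\end{theorem}

\subsection{A rate independent of the number of points}

All our iteration counts start from the following inequality.

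\begin{lemma}\label{lem:sep}
If $t<s$, then
$\|Y_t-Y_s\|_{Z_s}^2\ge\varphi(Y_t)-L_s\ge\max\{\epsilon_s,\ \varphi(Y_t)-F^*\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:square}, the first inequality says that $Z_s\in H(Y_t)$. The second follows from
$\varphi(Y_t)=\ell(Y_t,\hat Z_t)\ge F(\hat Z_t)\ge U_s$ and $L_s\le F^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Under the marginal constraint, translating the data and all centroids by one vector changes
neither $F$ nor $\ell$. After translating and scaling, we may assume $\bar x=0$ and $R=1$. Then
$c_0-n\le F\le c_0$ on $P_1$, so we may assume that $\delta=\epsilon/n<1$. Suppose
$\epsilon_N>\epsilon$. By Lemma~\ref{lem:sep}, the points $Y_1,\dots,Y_N$ are
$\sqrt\delta$-separated. They lie in a ball of radius $\sqrt k$, so $N=O(\delta^{-dk/2})$.

It remains to obtain the exponent $D'/2$, where $D'=(d+1)(k-1)-1\ge1$. Let $n_j^t$ and $y_j^t$ be
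the weights and centroids of $Z_t$, and put
\[
a^t_j=\sqrt{n^t_j/n},\qquad b^t_j=a^t_jy^t_j,\qquad r_t=\|b^t\|\le1 .
\]
Then $L_t=c_0-nr_t^2$, so $r_t$ is nonincreasing. By the marginal constraint we can write
$b^t=r_t\theta^t$ with $(a^t,\theta^t)$ in
\[
\mathcal M=\Big\{(a,\theta)\in\mR^k\times\mR^{d\times k}:\|a\|=\|\theta\|=1,\
\sum_ja_j\theta_j=0\Big\}.
\]
This is a compact smooth manifold of dimension $D'$ that depends only on $k$ and $d$. Let
$t<s\le N$. We have $a_j^s(y_j^t-y_j^s)=(a_j^s-a_j^t)y_j^t+b_j^t-b_j^s$. Since
$\varphi(Y_t)\ge U_N>L_N+n\delta$, Lemma~\ref{lem:sep} gives
\[
\|a^t-a^s\|+\|\theta^t-\theta^s\|+|r_t-r_s|\ \ge\ \frac{\|Y_t-Y_s\|_{Z_s}}{\sqrt n}
\ \ge\ \sqrt{\delta+r_s^2-r_N^2}\ \ge\ \frac{\sqrt\delta+r_s-r_N}{\sqrt2}.
\]
For $i\ge0$ with $h=2^i\sqrt\delta<2$, consider the indices $s$ with
$h\le\sqrt\delta+r_s-r_N<2h$. Their points $(a^s,\theta^s,r_s)$ are $\Omega(h)$-separated and lie
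in the product of $\mathcal M$ with an interval of length $h$. There are thus $O(h^{-D'})$ of
them. Summing over $i$ gives $N=O(\delta^{-D'/2})$.
\end{proof}

\subsection{Linear convergence}

We first show that in a nearly optimal clustering, each point is closer to its own centroid than
to another one by a definite margin. Put
\[
\sigma^2=\frac{F^*}{4dk(1+\ln n)} .
\]

\begin{lemma}\label{lem:margin}
Let $\Gamma\in\cA$ have cost at most $F^*+g$, cluster sizes $m_j$ and centroids $\mu_j$. Let
$j\ne l$, $m=\min\{m_j,m_l\}$ and $\Delta=\|\mu_j-\mu_l\|$. If $36m^2g\le\sigma^2$, then
$\Delta\ge\sigma/\sqrt m$, and every point $x$ of cluster $j$ satisfies
\[
\|x-\mu_l\|-\|x-\mu_j\|\ge\frac{\Delta}{24m}.
\]
\end{lemma}

\begin{proof}
Merging clusters $j$ and $l$ raises the cost by $m_jm_l\Delta^2/(m_j+m_l)\le m\Delta^2$. One of
the resulting $k-1$ clusters has cost at least $F^*/k$. Measure its points from its centroid.
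Along one of the $2d$ signed coordinate directions, the positive coordinates
$\xi_1\ge\xi_2\ge\cdots$ satisfy $\sum_r\xi_r^2\ge F^*/(2dk)$. As $\sum_{r\le n}1/r\le1+\ln n$,
some $r$ has $r\xi_r^2\ge2\sigma^2$. The first $r$ points form a proper subset of the cluster, and
their mean is at distance at least $\xi_r$ from its centroid. Splitting them off lowers the cost
by at least $2\sigma^2$ and restores $k$ clusters. Hence $F^*\le F^*+g+m\Delta^2-2\sigma^2$. It
follows that $m\Delta^2\ge\sigma^2$, and then that $g\le\Delta^2/(36m)$.

Let $a=\|x-\mu_j\|$ and $b=\|x-\mu_l\|$. If $m_j\ge2$, moving $x$ to cluster $l$ changes the cost
by $\frac{m_l}{m_l+1}b^2-\frac{m_j}{m_j-1}a^2$, which must be at least $-g$. If $m_j=1$, then
$a=0$. In both cases
\[
a^2\le\Big(1-\frac1{2m}\Big)b^2+g .
\]
Thus $\Delta\le a+b\le2b+\Delta/6$, so $b\ge\Delta/3$ and $g\le b^2/(4m)$. We obtain
$a^2\le(1-\frac1{4m})b^2$, and so $b-a\ge b/(8m)\ge\Delta/(24m)$.
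\end{proof}

The bound in the next lemma does not deteriorate as $g\to0$, which is what makes the convergence
linear.

\begin{lemma}\label{lem:cover}
For every $g>0$, the set $\{Y:\varphi(Y)\le F^*+g\}$ can be covered by $O(K)$ sets of diameter at
most $\sqrt{g/(2n)}$.
\end{lemma}

\begin{proof}
Put
\[
\tau=\frac{\sigma}{6\sqrt g},\qquad h(M)=\frac{\max\{\sigma/M,\ 6\sqrt g\}}{100\sqrt M}.
\]
For each $M\in\{1,2,4,\dots\}$, fix a partition of $\mR^d$ into cubes of diameter $h(M)$. Let
$\Gamma\in\cA$ have cost at most $F^*+g$, sizes $m_j$ and centroids $\mu_j$. Its \emph{type}
records three things for each $j$: the power of two $M_j$ with $M_j\le m_j<2M_j$, whether
$m_j\le\tau$, and the cube of diameter $h(M_j)$ that contains $\mu_j$.

\emph{Number of types.} Fix optimal centroids $y_1^*,\dots,y_k^*$. The sum of
$\|x-\mu_j\|^2+\min_l\|x-y_l^*\|^2$ over the points of cluster $j$ is at most $2F^*+g$. Taking the
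smallest term, we see that $\mu_j$ lies within
\[
\sqrt{2(2F^*+g)/M_j}=O\big(M_j\sqrt{\log n}\,\big)\,h(M_j)
\]
of some $y_l^*$. So there are $O\big(\prod_j(M_j\sqrt{\log n})^d\big)$ types with given
$M_1,\dots,M_k$.

\emph{Clusterings of one type.} We claim that $\Gamma$ and $\Gamma'$ of the same type satisfy
$\|\mu_j-\mu_j'\|\le\sqrt{g/M_j}$ for all $j$. If $m_j>\tau$, then $M_j>\tau/2$, so
$h(M_j)\le\sqrt{g/M_j}$ and the claim holds. If $m_j\le\tau$, we show that the two $j$th clusters
are equal. If not, then by symmetry we may assume that a data point $x$ is in cluster $j$ of
$\Gamma$ and in cluster $l\ne j$ of $\Gamma'$. Let $M=\min\{M_j,M_l\}\le\tau$. Since
$m_j,m_j'\le\tau$, Lemma~\ref{lem:margin} applies to the pair $j,l$ in both clusterings. Adding
the two inequalities gives
\[
\frac{2\sigma}{24(2M)^{3/2}}\le\|x-\mu_l\|-\|x-\mu_j\|+\|x-\mu'_j\|-\|x-\mu'_l\|
\le h(M_j)+h(M_l)\le\frac{\sigma}{50M^{3/2}} .
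\]
This is false, because $12\cdot2^{3/2}<34$. The claim follows.

\emph{The covering.} Let $\varphi(Y)\le F^*+g$, and let $\Gamma$ attain the minimum in
\eqref{eq:lp}. By \eqref{eq:square}, $\Gamma$ has cost at most $F^*+g$, and
$\|y_j-\mu_j\|\le\sqrt{g/M_j}$. By the claim, all $Y$ that lead to one type lie in a product of
balls of radii $2\sqrt{g/M_j}$. This product is covered by $O\big(\prod_j(n/M_j)^{d/2}\big)$ sets
of the required diameter. With $M$ running over the powers of two up to $n$, the total number of
sets is
\[
O\Big((\log n)^{dk/2}\Big(\sum_M(nM)^{d/2}\Big)^k\Big)=O(K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
To each $t$ with $\epsilon_t>\epsilon$, assign the least $i\ge0$ such that
$\varphi(Y_t)\le F^*+2^i\epsilon$. If $t<s$ receive the same $i$, then Lemma~\ref{lem:sep} gives
$n\|Y_t-Y_s\|^2>2^{i-1}\epsilon$. By Lemma~\ref{lem:cover}, each $i$ is assigned $O(K)$ times.
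Every data point forms a singleton cluster in some $\Gamma\in\cA$, and so lies within $R$ of
$\bar x$. Hence $\varphi(Y_t)\le4nR^2$, and only $O(\log(2+nR^2/\epsilon))$ values of $i$ occur.
\end{proof}

\begin{remark}
This proof uses the marginal constraint only through $\sum_jn_j\le n$. If the constraint is
omitted, as in the most basic version of the algorithm in \cite{rkk}, then {\rm(b)} holds with the
extra factor $(\bar n/n)^{dk/2}$, where $\bar n=\max_{P_1}\sum_jn_j$.
\end{remark}

\subsection{Finite termination}

Let $Z^*=\cX\Gamma^*$ be an optimal clustering, with sizes $m_j$ and centroids $Y^*$. By
Lemma~\ref{lem:margin} with $g=0$, the $y_j^*$ are distinct, and every data point is strictly
closest to its own centroid. Therefore
\begin{equation}\label{eq:strict}
\kappa(Z):=\ell(Y^*,Z)-F^*>0\qquad\text{for all }Z\in\cX\cA\setminus\{Z^*\}.
\end{equation}
Suppose that $\sum_j\beta_j\Lambda(y_j^*)=0$ with $\beta\neq0$. Then $\sum_j\beta_j=0$, and
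$\sum_j\beta_j\|y_j^*-y_l^*\|^2=0$ for every $l$. So $\beta$ has at least two positive and two
negative entries, and in particular $k\ge4$. If $k\le d+2$, the $Y$ with dependent
$\Lambda(y_j)$ form a proper algebraic subset of $\mR^{d\times k}$. For each fixed $\Gamma$ the
centroids are a surjective linear function of the data, so they avoid this subset for almost all
data. If $k\ge d+3$, the vectors are always dependent. This proves the last two sentences of
Theorem~\ref{thm:finite}.

\begin{proof}[Proof of Theorem~\ref{thm:finite}(a)]
Suppose that the algorithm never stops. Then $L_t\to F^*$ by Theorem~\ref{thm:rate}. For each
$g>0$, the $Y_t$ with $\varphi(Y_t)>F^*+g$ are bounded and $\sqrt{g/n}$-separated by
Lemma~\ref{lem:sep}, so there are finitely many of them. Thus
\[
\varphi(Y_t)=F(\hat Z_t)+\|Y_t-\mu(\hat Z_t)\|^2_{\hat Z_t}\longrightarrow F^* .
\]
Since $\cA$ is finite, $\hat Z_t$ is optimal for all large $t$, and $Y_t-\mu(\hat Z_t)\to0$. For
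such $t$ we have $L_t<U_t=F^*$.

Choose a subsequence along which $\hat Z_t=Z^*$ is constant and $Z_t$ converges. The limit has
the same centroids and the same value of $F$ as $Z^*$. By \eqref{eq:lift} and linear independence,
it also has the same weights. So $Z_t\to Z^*$ along the subsequence.

Now consider all cuts of the run. The slack of $H(Y_t)$ at $Z^*$ is
$\ell(Y_t,Z^*)-\ell(Y_t,\hat Z_t)$. It is zero if $\hat Z_t=Z^*$. Otherwise it equals
$\ell(\mu(\hat Z_t),Z^*)-F^*+o(1)$. By \eqref{eq:strict}, applied to the finitely many optimal
clusterings, this is bounded away from zero for large $t$. So the nonzero slacks at $Z^*$, of all
cuts and of the inequalities defining $P_1$, have a positive infimum. The normals are bounded.
Hence there is a ball around $Z^*$ on which all constraints with nonzero slack hold.

For large $t$ in the subsequence, the point $Z'=2Z_t-Z^*$ lies in this ball. It also satisfies
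the constraints of $P_t$ that are tight at $Z^*$, because $Z_t$ does. So $Z'\in P_t$. Concavity
gives $F(Z')\le2L_t-F^*<L_t$, which contradicts the choice of $Z_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(b)]
We construct a segment on which the cluster sizes are wrong, and show that the iterates never
leave it. Take $Z^*$ and $\beta\ne0$ as above, scaled so that $|\beta_j|\le1/2$, and put
$\nu_j=m_j+\beta_j$.

\emph{The segment.} We need $W\in\mR^{d\times k}\setminus\{0\}$ and $\omega\in\mR^k$ such that
$w_j\neq0$ implies $\beta_j>0$ and $\omega_j=0$, and
\[
\sum_j\omega_j=0,\qquad\sum_j(\nu_jw_j+\omega_jy_j^*)=0,\qquad
\sum_j\big(2\nu_j\langle y_j^*,w_j\rangle+\omega_j\|y_j^*\|^2\big)=0 .
\]
If $d\ge2$, take $\omega=0$ and support $W$ on two indices with $\beta_j>0$. This leaves $d+1$
homogeneous equations in $2d$ unknowns. If $d=1$, support $W$ on one such index, and solve the
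Vandermonde system for $\omega$ on three other indices. Normalize so that
$\sum_j\nu_j\|w_j\|^2=1$, and put $q=\frac12\sum_j\beta_j\|w_j\|^2\in(0,\frac14]$.

Let $Z(\lambda)$ have weights $\nu_j+\lambda\omega_j$ and centroids $Y^*+\lambda W$. It is affine
in $\lambda$, since $\omega_jw_j=0$. The equations for $\beta$, $W$ and $\omega$ give
$Z(\lambda)\ett=\cX\ett$ and $\ell(Y^*,Z(\lambda))=F^*$. By \eqref{eq:square},
\begin{equation}\label{eq:path}
F(Z(\lambda))=F^*-\lambda^2,\qquad
\ell(Y^*+uW,Z(\lambda))-\ell(Y^*+uW,Z^*)=2u(qu-\lambda).
\end{equation}
There is a neighborhood $\mathcal U$ of $Y^*$ such that
\begin{equation}\label{eq:nbhd}
0.9\,\kappa(Z')\le\ell(Y,Z')-\ell(Y,Z^*)\le1.1\,\kappa(Z')\qquad(Y\in\mathcal U,\ Z'\in\cF).
\end{equation}
Indeed, \eqref{eq:strict} and continuity give this on the finite set $\cX\cA$, and all terms are
affine in $Z'$. In particular, for $Y\in\mathcal U$ the linear program \eqref{eq:lp} returns
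$Z^*$. Choose $u_1>0$ so small that, for $0\le\lambda\le u_1$, the weights of $Z(\lambda)$ are at
least $1/4$ and $\mathcal U$ contains all $Y$ with
$\|Y-Y^*-\lambda W\|_{Z(\lambda)}\le\lambda$. Set
\[
P_1=\conv\big(\cF\cup\{Z(0),Z(u_1)\}\big),\qquad u_t=q^{t-1}u_1 .
\]

\emph{The iterates.} We prove by induction that $Z(u_t)$ is the only minimizer of $F$ on $P_t$.
This gives $\epsilon_t=u_t^2$, as required. Assume it for all earlier iterations. Then
$Z(u_t)\in P_t$ by \eqref{eq:path}. Let $Z\in P_t$ have $\gamma:=F^*-F(Z)>0$. Write
$Z=\alpha Z(\lambda)+(1-\alpha)Z'$ with $\alpha\in[0,1]$, $\lambda\in[0,u_1]$ and $Z'\in\cF$, and
put $\theta=(1-\alpha)\kappa(Z')\ge0$. For $Y=\mu(Z)$ we have
\[
F(Z)=\alpha\,\ell(Y,Z(\lambda))+(1-\alpha)\,\ell(Y,Z').
\]
As $\ell(Y,Z')\ge F^*$, we must have $\ell(Y,Z(\lambda))<F^*$, and so $Y\in\mathcal U$ by
\eqref{eq:square}. Now \eqref{eq:path} and \eqref{eq:nbhd} give
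$\gamma\le\alpha\lambda^2-0.9\,\theta$. For $i<t$, the cut $H(Y^*+u_iW)$ gives
$1.1\,\theta\ge2\alpha u_i(\lambda-u_{i+1})$. Hence
\[
0<\gamma\le\alpha\,p_i(\lambda),\qquad\text{where }
p_i(\lambda)=\lambda^2-1.6\,u_i(\lambda-u_{i+1}).
\]
Since $q\le1/4$, the convex function $p_i$ is negative at $\frac54u_{i+1}$ and at $\frac54u_i$,
and thus between them. It follows that $\lambda<\frac54u_t$. If $\lambda>u_t$, then $t\ge2$, and
convexity gives $\gamma\le p_{t-1}(\lambda)<p_{t-1}(u_t)=u_t^2$. If $\lambda\le u_t$, then
$\gamma\le\alpha\lambda^2\le u_t^2$, with equality only if $Z=Z(u_t)$. This completes the
induction.
\end{proof}

\section{Accelerating methods}\label{sec:acc}

The bounds above depend on $R$, and the algorithm may fail to stop. Two changes remove these
defects. We call Algorithm~\ref{alg} with both changes the \emph{accelerated algorithm}.

\subsection{An initial polytope adapted to the data}

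Choose \emph{anchors} $a_1,\dots,a_k$ with $A:=\sum_i\min_l\|x_i-a_l\|^2=O(F^*)$. Any constant
factor approximation will do. For example, the best $k$ data points give $A\le2F^*$, since
replacing each optimal centroid by a random point of its cluster doubles the expected cost.

Label each data point with a nearest anchor, and with the least radius $2^i\sqrt{A/n}$, $i\ge0$,
that is at least its distance to this anchor. Points with equal labels form a group $B$, with
anchor $a_B$ and radius $\rho_B$. There are $O(\log n)$ groups, and $\sum_B|B|\rho_B^2\le5A$.
Define
\[
Q_B=\Big\{Z:\ Z\ett=\sum_{i\in B}(x_i,1),\quad\|\hat z_j-n_ja_B\|_\infty\le\rho_Bn_j
\text{ for all }j\Big\},\qquad
P_1=\Big\{Z\in\sum_BQ_B:\ n_j\ge1\text{ for all }j\Big\}.
\]
This applies the marginal and centroid constraints of \cite{rkk} to each group separately.
Splitting an assignment by groups shows that $P_1$ is admissible. Each $Q_B$ has $O(1)$ vertices,
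so the Minkowski sum, and hence $P_1$, has $(\log n)^{O(1)}$ faces \cite{gs}.

\begin{lemma}\label{lem:start}
Let $Z\in P_1$ have $F(Z)\le F^*$, and let $Y=\mu(Z)$. Then $\varphi(Y)=O(F^*)$, and
$n_j\min_l\|y_j-a_l\|^2=O(F^*)$ for every $j$.
\end{lemma}

\begin{proof}
Write $Z=\sum_BZ^B$, where $Z^B\in Q_B$ has weights $n_j^B\ge0$ and centroids $y_j^B$. If
$n_j^B=0$, set $y_j^B=a_B$. Expanding the squares gives
\[
F(Z)=A-\sum_{B,j}n_j^B\|y_j^B-a_B\|^2+\sum_{B,j}n_j^B\|y_j^B-y_j\|^2 .
\]
The first sum is at most $d\sum_B|B|\rho_B^2=O(F^*)$. So the second sum is $O(F^*)$ too, and
therefore $\sum_{B,j}n_j^B\|y_j-a_B\|^2=O(F^*)$. This implies the second assertion. The matrix
with $\Gamma_{ij}=n_j^B/|B|$ for $i\in B$ belongs to $\conv\cA$. Hence
\[
\varphi(Y)\le\sum_{i,j}\Gamma_{ij}\|x_i-y_j\|^2
\le2\sum_{B,j}n_j^B\big(\rho_B^2+\|y_j-a_B\|^2\big)=O(F^*).\qedhere
\]
\end{proof}

\subsection{Cuts surrounding the current clustering}

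Surrounding a local optimum by extra cuts was suggested, without analysis, in
\cite[Sections 4.6 and 4.7]{rkk}. We use the following explicit family. In iteration $N$, let
$\hat Y_N=\mu(\hat Z_N)$, let $\Delta_N$ be the least distance between two of its columns, and put
$\eta_N=\Delta_N/(50\sqrt d\,n)$. Besides $H(Y_N)$, add the $2^{dk}$ cuts
\[
H(\hat Y_N+\eta_NS),\qquad S\in\{-1,1\}^{d\times k}.
\]
All centroids are moved by the same distance, so errors in the weights cancel. Put
$g_0=\sigma^2/(2500\,dn^3)$.

\begin{lemma}\label{lem:surround}
With these cuts, if $t<s$, $\varphi(Y_t)\le F^*+g_0$ and $\|Y_s-Y_t\|\le\sqrt{g_0}$, then
$\epsilon_s=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:square}, $\Gamma_t$ has cost at most $F^*+g_0$, and
$\|Y_t-\hat Y_t\|\le\sqrt{g_0}$. Lemma~\ref{lem:margin} applies to every pair of its clusters. So
$\Delta_t\ge\sigma/\sqrt n$, that is, $\eta_t\ge\sqrt{g_0}$. All entries of $Y_s-\hat Y_t$ are
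therefore at most $2\eta_t$ in modulus. Let $S$ be their sign pattern, with zero counted as
positive, and put $Y=\hat Y_t+\eta_tS$. Then all entries of $Y-Y_s$ are at most $\eta_t$ in
modulus.

Passing from $\hat Y_t$ to $Y$ moves each centroid by $\Delta_t/(50n)$. This is less than half the
margin $\Delta_t/(24n)$ given by Lemma~\ref{lem:margin}. So $\Gamma_t$ still assigns every point
to its nearest centroid, and
\[
F(\hat Z_t)+nd\eta_t^2=\varphi(Y)\le\ell(Y,Z_s)=L_s+\|Y-Y_s\|_{Z_s}^2\le L_s+nd\eta_t^2 .
\]
Hence $L_s\ge F(\hat Z_t)\ge U_s$.
\end{proof}

\subsection{Iteration bounds}

\begin{theorem}\label{thm:acc}
For $0<\epsilon\le1$, the accelerated algorithm reaches $\epsilon_N\le\epsilon F^*$ within
$O(\epsilon^{-dk/2}\log^{k-1}n)$ iterations. It reaches $\epsilon_N=0$ within $O(K\log n)$
iterations.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:start} applies to every $Z_t$. Classify the iterations with
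$\epsilon_t>\epsilon F^*$ by recording, for each $j$, the power of two $M_j$ with
$M_j\le n_j^t<2M_j$ and an anchor $a_{l(j)}$ nearest to $y_j^t$. All weights lie in $[1,n]$, and
one of them is at least $n/k$, so there are $O(\log^{k-1}n)$ classes. Within a class, the vectors
$\big(\sqrt{M_j}\,(y_j^t-a_{l(j)})\big)_j\in\mR^{dk}$ have norm $O(\sqrt{F^*})$. By
Lemma~\ref{lem:sep} they are $\sqrt{\epsilon F^*/2}$-separated. So each class has
$O(\epsilon^{-dk/2})$ members, which proves the first bound.

Now count the iterations with $\epsilon_t>0$. By Lemmas~\ref{lem:cover} and~\ref{lem:surround},
only $O(K)$ of them have $\varphi(Y_t)\le F^*+g_0$. For each $i\ge1$, Lemmas~\ref{lem:sep}
and~\ref{lem:cover} show that $O(K)$ of them have $2^{i-1}g_0<\varphi(Y_t)-F^*\le2^ig_0$. Since
$\varphi(Y_t)=O(F^*)$ and $F^*/g_0=O(n^3\log n)$, only $O(\log n)$ values of $i$ occur.
\end{proof}

\section{Worst case examples}\label{sec:examples}

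\subsection{Constrained assignments}

Side constraints, such as the minimum cluster sizes in \cite[Remark 2.2]{rkk}, replace $\cA$ by a
nonempty subfamily $\cB$. The proof of Theorem~\ref{thm:rate}(a) uses nothing about the family or
about the number of distinct points, so it holds for every $\cB$. In this generality, no choice of
cuts gives a better exponent.

\begin{proposition}
Let $k\ge2$ and $d\ge1$. For all small $\delta>0$, there are data in $\{-1,1\}^d$ and a family
$\cB\subset\cA$ with the following property. Let $P$ be the intersection of $\conv(\cX\cA)$ with
$N$ half spaces that contain $\cX\cB$. If $\min_PF\ge\min_{\cX\cB}F-\delta n$, then
$N=\Omega(\delta^{-D/2})$.
\end{proposition}

\begin{proof}
Choose $Y^0$ such that the $\Lambda(y_j^0)$ have rank $\min\{k,d+2\}$. By translating and scaling
we can arrange that $\sum_jy_j^0=0$ and $\|y_j^0\|_1<1/2$. Let $p^0_j=1/k$ and
$\gamma=\sum_jp_j^0\|y_j^0\|^2>0$. The map $(p,Y)\mapsto\sum_jp_j\Lambda(y_j)$ is a submersion at
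$(p^0,Y^0)$, as one sees by scaling $p$, translating $Y$ and scaling $Y$. Near this point, its
fibre over $(1,0,\gamma)$ is a manifold of dimension $k+dk-d-2$. On the tangent space, the
projection to $Y$ has a kernel of dimension $k-\min\{k,d+2\}$, and hence has rank $D$. So for
$h=\sqrt{24k\delta}$, the fibre contains $\Omega(h^{-D})$ points $(p^i,Y^i)$ with
$p^i_j\ge1/(2k)$, $\|y_j^i\|_1\le1/2$ and $\|Y^i-Y^l\|\ge h$ for $i\neq l$.

Let the data consist of $n/2^d$ copies of each point of $\{-1,1\}^d$, with $n$ large. Let $W_i$
have weights $np^i$ and centroids $Y^i$. It is the image of the fractional assignment that sends
the share $p_j^i(1+\langle x,y_j^i\rangle)\ge1/(4k)$ of each point $x$ to cluster $j$. So
$W_i\in\conv(\cX\cA)$. All $W_i$ have the same value $L=c_0-n\gamma$. If $Y$ is the centroid
matrix of a midpoint $(W_i+W_l)/2$ with $i\neq l$, then \eqref{eq:square} gives
\[
F\Big(\frac{W_i+W_l}2\Big)=L+\tfrac12\|Y-Y^i\|_{W_i}^2+\tfrac12\|Y-Y^l\|_{W_l}^2
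\ge L+\frac{nh^2}{8k}=L+3\delta n .
\]
At each point of $\{-1,1\}^d$, the averaged assignment divides the copies into $k$ real amounts
with an integer sum. Such a vector is a convex combination of integer vectors with the same sum,
each obtained by rounding the entries up or down. For large $n$, the midpoint is therefore a
convex combination of points $\cX\Gamma$, $\Gamma\in\cA$, at distance $O(1)$ from it. Let $\cB$
consist of these $\Gamma$, for all midpoints.

The gradient of $F$ is $O(1)$ on $\conv(\cX\cA)$, so $\min_{\cX\cB}F\ge L+2\delta n$ for large
$n$. Thus $P$ contains no $W_i$. A half space that contains $\cX\cB$ contains all the midpoints,
and so excludes at most one $W_i$.
\end{proof}

\subsection{Unconstrained assignments}

For the plain problem \eqref{eq:kmeans}, the exponents in both parts of Theorem~\ref{thm:rate}
must still be of order $dk$.

\begin{proposition}
Let $k\ge d+4$. For all small $\delta>0$, there are $n=\Theta(1/\delta)$ data points and an
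admissible $P_1$ with $R=\Theta(1)$, such that Algorithm~\ref{alg} has $\epsilon_N>\delta n$
during $\Omega(\delta^{-d(k-2)/2})$ iterations.
\end{proposition}

\begin{proof}
Let $e$ be a unit vector. Take equally many copies of $e$ and $-e$, and add $2k$ fixed distinct
points with sum zero. Then $c_0=n+O(1)$, and $\varphi(Y)=O(1)$ for bounded $Y$ of the form
$(e,-e,y_3,\dots,y_k)$. Choose $y_3^0,\dots,y_k^0$ with mean zero and mean squared norm one, such
that their images under $\Lambda$ span $\mR^{d+2}$. For all nearby $y_3,\dots,y_k$ and small
$\delta$, the system $\sum_jp_j\Lambda(y_j)=(1,0,1+2\delta)$ has a solution close to $\ett/k$, and
hence one with $p_j\ge1/(2k)$.

Pick $\Omega(\delta^{-d(k-2)/2})$ such pairs $(p^i,Y^i)$ with $\|Y^i-Y^l\|^2\ge6k\delta$ for
$i\ne l$. Let $W_i$ have weights $np^i$ and centroids $Y^i$, and let $P_1$ be the convex hull of
$\cF$ and the $W_i$. It is admissible and has $R=\Theta(1)$. All $W_i$ have the same value
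$L=-2\delta n+O(1)$. If $\delta n$ is a large enough constant, then $F^*-L>\delta n$ and
$\varphi(Y^i)\le L+3\delta n$.

By \eqref{eq:square}, $F$ at a convex combination of points with different centroids strictly
exceeds the corresponding average of its values. So the $W_i$ are the only minimizers of $F$ on
$P_1$. For $l\ne i$ we have $\ell(Y^i,W_l)\ge L+3\delta n\ge\varphi(Y^i)$, so the cut at $W_i$ does
not remove $W_l$. The lower bound thus stays at $L$ until every $W_i$ has been visited.
\end{proof}

\section{Discussion}

The algorithm of \cite{rkk} converges linearly, with a constant that is polynomial in $n$ for
fixed $k$ and $d$. By Theorem~\ref{thm:finite}, convergence need not be faster than linear from a
general initial polytope. The cause is that the marginal constraint and the objective value do
not always determine the cluster sizes from the centroids. The cuts of Section~\ref{sec:acc} are
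insensitive to this ambiguity.

Two questions remain open. First, the example of nontermination uses a specially built $P_1$. We
do not know whether the particular simplex of \cite{rkk} can lead to an infinite run. Second,
without side constraints and for $k\ge d+4$, our results place the worst case exponent of
$nR^2/\epsilon$ between $d(k-2)/2$ and $dk/2$, but do not determine it. We have not tested the
accelerated algorithm numerically.

\end{document}
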